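\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}[lemma]{Example}

\title{Large Deviations of deep Gaussian ReLU networks: the cost of rank}
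\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compute the probability that a Gaussian ReLU network of width $n$ and depth $L$, with weight variance below the edge of chaos, is uniformly close to a given nonlinear map of rank $k$. Its logarithm is $-nL\Lambda_k+O(n+L\sqrt n)$ with an explicit constant $\Lambda_k$, and no relation between $n$ and $L$ is required. In particular, we evaluate the known variational rate function up to a term which stays bounded as the depth grows. We then show that the Bayesian posterior has a phase transition in the sample size. To learn a map of rank $k\ge2$ uniformly, it needs a number of samples exponential in the depth. We determine the exponent for inputs on a grid, and for random inputs when $k=2$.
\end{abstract}
\maketitle

\section{Introduction and Results}

\subsection{Definition of the model}
A neural network with Gaussian weights is a random function, and its law is the standard prior of Bayesian deep learning. What the network learns from data is decided by the mass which this prior gives to the functions that fit the data. For deep networks this mass is typically exponentially small, so that computing it is a problem of large deviations.

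Fix the input dimension $n_0=d$ and the output dimension $n_{L+1}=m$, and let $\X=[0,1]^d$. The network has $L$ hidden layers of size $n_1=\dots=n_L=n$. With $\sigma(t)=\max\{t,0\}$ acting on each coordinate, set
\begin{equation}
Z^{(1)}(x)=b^{(1)}+W^{(1)}x\,,\qquad Z^{(l+1)}(x)=b^{(l+1)}+W^{(l+1)}\sigma\big(Z^{(l)}(x)\big)\,,\quad 1\le l\le L\,.
\end{equation}

\begin{assumption}\label{ass}
All weights and biases are independent centered Gaussians. The biases have variance $C_b>0$, and the entries of $W^{(l+1)}$ have variance $C_W/n_l$. Unless stated otherwise, $0<C_W<2$.
\end{assumption}

The range $C_W<2$ is the \textit{ordered phase} of \cite{SGGS}. It contains the LeCun initialization $C_W=1$, and it ends at the He initialization $C_W=2$, the \textit{edge of chaos}. As in \cite{MPT,Vog}, we study the rescaled output
\begin{equation}
f=Z^{(L+1)}/\sqrt n\colon\X\to\R^m\,.
\end{equation}

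For fixed $L$ and finitely many inputs, $f$ satisfies a large deviation principle (LDP) at speed $n$. This was proved for bounded activations in \cite{MPT}, and for ReLU by Vogel \cite{Vog}. Functional versions followed in \cite{ABH,MPPTT}. The rate function in these works is an infimum over $L$ covariance kernels of a sum of Legendre transforms. Vogel removed one further minimization from the formula, and \cite{PTZ} studied it numerically as the regularizer behind Bayesian feature learning. It has remained unclear how large the rate function of a deep network is, and which functions it prefers.

Explicit results are available in other settings. The law of the output at a single input is known \cite{ZP}, and so is the marginal likelihood of linear networks \cite{HZ}. Expansions for activations close to a linear one are given in \cite{HJ}. The large deviations in \cite{DMP} concern the Gaussian field obtained after the width has been sent to infinity.

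There is also evidence that depth favors low rank. The authors of \cite{HMZ} observed this empirically and conjectured that it is an effect of volume in parameter space. For linear matrix factorization, a benefit of depth under posterior sampling is proved in \cite{ASRC}. Closest to our work is that of Jacot \cite{Jac1,Jac2}, who studied the smallest squared weight norm needed to represent a map. He showed that, per layer, it lies asymptotically between the rank of the Jacobian and the least dimension through which the map factors. He also noted that finite samples can be interpolated with rank one, and bounded the norm of such interpolants from below.

\subsection{Our contributions}
Our main result, Theorem~\ref{thm:main}, gives the prior mass of a uniform neighborhood of a map $F$. The speed is $nL$, the number of neurons. The rate is explicit and depends on $F$ only through its rank. Width and depth may grow in any way, and the admissible maps include an open dense subset of $C(\X,\R^m)$. To our knowledge, this is the first explicit evaluation of the function-space prior of a deep ReLU network on the exponential scale. It implies that, for every non-constant labeling, the rate function of \cite{Vog} equals $L\kappa^*(1/C_W;1)+O(1)$. Here $\kappa^*(\,\cdot\,;1)$ is the scalar function plotted in \cite[Figure 2]{Vog}.

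A fixed training set therefore costs as much as rank one, whatever the rank of $F$. Theorems~\ref{thm:grid} and~\ref{thm:random} describe the passage from this regime to the functional one. As samples are added, interpolation with rank one becomes more expensive, until the posterior switches to the true rank and becomes uniformly accurate.

Three ingredients of the proof come from earlier work. The sign symmetry for Jacobians is that of \cite{HN}. The division of the network into an encoder, a long middle part and a decoder is Jacot's. Planting a narrow network inside a wide one was used in \cite{BHN}. The new step is the treatment of the middle part. Transmitting the signal through $k$ planted neurons, as in \cite{Jac1}, costs at least $nk/(2C_W)$ per layer, which is never optimal. Instead, we let an atypically large fraction of all neurons be active on the whole of $\X$, and we tilt their weights in $k$ directions. These layers are then exactly affine on the image of $\X$.

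\subsection{Results}
For $A\subset\X$ write $\|g\|_A=\sup_{x\in A}|g(x)|$, and let $\|g\|=\|g\|_\X$. For a matrix $M$, let $|\wedge^kM|$ be the Euclidean norm of the vector of its $k\times k$ minors, with $|\wedge^0M|=1$. For Lipschitz $g\colon\X\to\R^m$ set
\begin{equation}
\Vol_k(g)=\int_\X|\wedge^kDg(x)|\,\mathrm dx\,.
\end{equation}

\begin{definition}\label{def:rank}
A continuous map $F\colon\X\to\R^m$ has \textnormal{rank} $k\ge1$ if
\begin{enumerate}
\item[(a)] $F=\psi\circ\phi$ for continuous maps $\phi\colon\X\to\R^k$ and $\psi\colon\R^k\to\R^m$, and
\item[(b)] there is $\e_0\in(0,1]$ such that $\Vol_k(g)\ge\e_0$ for all Lipschitz $g$ with $\|g-F\|\le\e_0$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:rank}
The following are verified in Section~\ref{sec:rate}.
\begin{itemize}
\item If $d=1$ or $m=1$, every non-constant continuous map has rank one.
\item Condition (b) holds if $F$ has a derivative of rank at least $k$ at one interior point. In particular, a non-zero linear map has its usual rank.
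\item The maps of rank $\min\{d,m\}$ form an open dense subset of $C(\X,\R^m)$.
\end{itemize}
\end{example}

For $c\in(0,2)$, let $v=v_k(c)>1$ be the unique solution of $cv=1+v^{-k/2}$, and define
\begin{equation}\label{eq:Lambda}
\Lambda_k(c)=\frac{k(v-1)}{2cv}-\log\frac{1+v^{k/2}}2\,,\qquad\Lambda_k=\Lambda_k(C_W)\,.
\end{equation}
Unless stated otherwise, $F$ is a map of rank $k$ and $0<\e\le\e_0/4$. Constants $C$ may depend on $F,\e,C_W,C_b$ and may change from line to line. They never depend on $n$ or $L$.

\begin{theorem}\label{thm:main}
There is $C$ such that for all $n,L\ge C$
\begin{equation}\label{eq:main}
\Big|\log\P\big(\|f-F\|\le\e\big)+nL\Lambda_k\Big|\le C\big(n+L\sqrt n\big)\,.
\end{equation}
If instead $C_W=2$, then $\log\P(\|f-F\|\le\e)=o(nL)$ as $n,L\to\infty$, for every continuous $F$ and every $\e>0$.
\end{theorem}

The sequence $(\Lambda_k)_k$ is positive and strictly increasing. Its growth changes at the LeCun initialization. With $H(p)=p\log(2p)+(1-p)\log(2-2p)$, we have
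\begin{equation}\label{eq:regimes}
\begin{aligned}
&\lim_{k\to\infty}\Lambda_k=H(1/C_W)\le\log2&&\text{if }1\le C_W<2\,,\\
&0\le\Lambda_k-\tfrac k2\big(C_W^{-1}-1+\log C_W\big)\le\log2&&\text{if }C_W<1\,.
\end{aligned}
\end{equation}
In particular $2C_W\Lambda_k\to k$ as $C_W\to0$, which is the value of Jacot's minimal norm per layer.

Let $I_{Z,L,\underline x}$ be the rate function of $(f(x_1),\dots,f(x_r))$ at speed $n$ from \cite[Theorem 1]{Vog}, and let $I_L$ be that of $f$ in $C(\X,\R^m)$ from \cite{MPPTT}. In the notation of \cite{Vog}, $\Lambda_1=\kappa^*(1/C_W;1)$.

\begin{corollary}\label{cor:rate}
The following hold as $L\to\infty$.
\begin{enumerate}
\item If $x_1,\dots,x_r\in\X$ are distinct and $z_1,\dots,z_r\in\R^m$ are not all equal, then
\[
I_{Z,L,\underline x}(z)=L\kappa^*(1/C_W;1)+O(1)\,.
\]
\item If $F$ has rank $k$ and the maps $\phi,\psi$ in Definition~\ref{def:rank} are finite ReLU networks, then $I_L(F)=L\Lambda_k+O(1)$.
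\end{enumerate}
\end{corollary}

We now turn to learning. Given training inputs $A\subset\X$, the \textit{marginal likelihood} is $\P(\|f-F\|_A\le\e)$, and the \textit{posterior} is
\begin{equation}
\P_A=\P\big(\,\cdot\;\big|\;\|f-F\|_A\le\e\big)\,.
\end{equation}
For $\alpha>-\frac j2\log(2/C_W)$ put
\begin{equation}
R_j(\alpha)=\Lambda_j\big(C_W\ex^{-2\alpha/j}\big)\,.
\end{equation}
This function increases continuously to infinity. Define $\alpha_k$ by $R_1(\alpha_k)=\Lambda_k$, so that $0=\alpha_1<\alpha_2<\cdots$. Let $A_N=\{\frac1N,\frac2N,\dots,1\}^d$.

\begin{theorem}\label{thm:grid}
There is $C$ such that the following hold for all $n,L,N\ge C$.
\begin{enumerate}
\item The marginal likelihood satisfies
\[
\Big|\log\P\big(\|f-F\|_{A_N}\le\e\big)+nL\min\Big\{\Lambda_k,R_1\Big(\frac{\log N}L\Big)\Big\}\Big|\le C\big(n+L\sqrt n\big)\,.
\]
\item If $\log N\ge\alpha_kL+C(1+L/\sqrt n)$, then $\P_{A_N}(\|f-F\|\le2\e)\ge1-\ex^{-n}$.
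\item If $\log N\le\alpha_kL-C(1+L/\sqrt n)$, then $\P_{A}(\|f-F\|\le\e_0)\le\ex^{-n}$ for $A=A_N$, and also for every set $A$ of at most $N$ points.
\end{enumerate}
\end{theorem}

For $n\ge L^2$, the critical number of grid points is thus $\ex^{d\alpha_kL}$, up to a factor independent of width and depth. Below the threshold the uniform error exceeds $\e_0$, which does not depend on the training tolerance $\e$.

For random inputs the exponent no longer depends on $d$. For $k\ge2$, define $\bar\alpha_k\ge\alpha_k$ by $\min_{1\le j<k}R_j(\bar\alpha_k)=\Lambda_k$. Note that $\bar\alpha_2=\alpha_2$.

\begin{theorem}\label{thm:random}
Let $k\ge2$, and let $A$ consist of $P$ independent uniform points of $\X$, independent of the network. Let $n,L\to\infty$ with $\log n=o(L)$ and $L^{-1}\log P\to\alpha\in(0,\infty)$. The following limits hold in probability with respect to $A$.
\begin{enumerate}
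\item If $\alpha<\alpha_k$, then $\P_A(\|f-F\|\le\e_0)\to0$.
\item If $\alpha>\bar\alpha_k$, then $\P_A(\|f-F\|\le2\e)\to1$.
\item If $k=2$, then $(nL)^{-1}\log\P(\|f-F\|_A\le\e)\to-\min\{\Lambda_2,R_1(\alpha)\}$.
\end{enumerate}
\end{theorem}

For instance, if $C_W=1$, then $v_2$ is the golden ratio, $\Lambda_1\approx0.065$, $\Lambda_2\approx0.113$ and $\ex^{\alpha_2}\approx1.097$. So the identity of the unit square is learned uniformly from about $1.097^L$ random samples, and not from fewer.

Finally, the posterior never overestimates the rank, and for small training sets it has rank one.

\begin{corollary}\label{cor:post}
There is $\gamma>0$ such that for all $n,L\ge C$ and all $A\subset\X$
\[
\P_A\big(\Vol_{k+1}(f)\ge\ex^{-\gamma L}\big)\le\ex^{-\gamma nL}\,.
\]
If $|A|\le\ex^{\gamma L}$, the same bound holds with $\Vol_2$ in place of $\Vol_{k+1}$.
\end{corollary}

Two cases remain open. If (a) and (b) hold only with different values of $k$, we obtain the corresponding two bounds in Equation~\eqref{eq:main}, but they do not match. For random inputs and $k\ge3$, we do not decide what happens for $\alpha\in[\alpha_k,\bar\alpha_k]$.

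\medskip
\textbf{Organization of the paper}:
\begin{itemize}
\item Section~\ref{sec:laplace} analyzes $\Lambda_k$ and gives the upper bounds, through high moments of the Jacobian.
\item Section~\ref{sec:lower} gives the matching lower bound, one layer at a time.
\item Section~\ref{sec:rate} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}.
\item Section~\ref{sec:samples} proves the statements about the posterior.
\end{itemize}

\section{Proof}
Put $h_0(x)=x/\sqrt d$ and $h_l=\sigma(Z^{(l)})/\sqrt n$. After rescaling the parameters,
\begin{equation}\label{eq:h}
h_{l+1}=\sigma(Wh_l+b)\quad(0\le l<L)\,,\qquad f=Wh_L+b\,,
\end{equation}
where each layer has its own $W$ and $b$, with independent entries of variance $C_W/n$ and $C_b/n$. We write $W_i$ for the $i$-th row of $W$, and $\Fcal_l$ for the sigma-algebra generated by the first $l$ layers. Throughout, $n$ is sufficiently large.

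\subsection{Analysis of the Laplace transform}\label{sec:laplace}
Let $\chi$ be uniform on $\{0,1\}$, and let $a$ be an independent standard Gaussian vector in $\R^k$. For $\eta<1/2$,
\begin{equation}
\kappa_k(\eta):=\log\E\big[\ex^{\eta\chi|a|^2}\big]=\log\frac{1+(1-2\eta)^{-k/2}}2\,.
\end{equation}
For $k=1$ this is the function $\kappa(\eta;1)$ of \cite{Vog}. With $v=v_k(c)$, we set
\begin{equation}\label{eq:peta}
p_k(c)=\frac1{cv}=\frac{v^{k/2}}{1+v^{k/2}}\in\big(\tfrac12,1\big)\,,\qquad\eta_k(c)=\frac{v-1}{2v}\in\big(0,\tfrac12\big)\,.
\end{equation}
For general $p\in(0,1]$ and $v>0$, let
\begin{equation}
\Ecal_k(p,v)=H(p)+\frac{kp}2\,(v-1-\log v)\,.
\end{equation}

\begin{lemma}\label{lem:Lambda}
Let $c\in(0,2)$.
\begin{enumerate}
\item $\Lambda_k(c)=k\eta_k(c)/c-\kappa_k(\eta_k(c))=\sup_\eta\{k\eta/c-\kappa_k(\eta)\}$.
\item $\Lambda_k(c)=\Ecal_k(p_k(c),v_k(c))=\min_{0<p\le1}\Ecal_k(p,1/(cp))$.
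\item $\Lambda_k(c)$ is positive and strictly increasing in $k$, and Equation~\eqref{eq:regimes} holds.
\item The derivative of $R_j$ is positive and increasing.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\kappa_k'(\eta_k(c))=kp_k(c)v_k(c)=k/c$, which gives (1).

Change the law of $(\chi,a)$ so that $\chi=1$ has probability $p$, and so that $a\sim\Ncal(0,vI)$ on this event. The new law has relative entropy $\Ecal_k(p,v)$, and it gives $\chi|a|^2$ the mean $kpv$. Hence $\Ecal_k(p,v)\ge\eta kpv-\kappa_k(\eta)$, with equality for the exponentially tilted law. For $\eta=\eta_k(c)$, that law has the parameters $p_k(c)$ and $v_k(c)$. This proves (2).

Write $\Ecal_k(p,1/(cp))=H(p)+\frac k2G(p)$ with $G(p)=1/c-p+p\log(cp)$. The function $G$ is continuous on $[0,1]$ and positive except at $p=1/c$. Since $G(p_k(c))>0$, (2) gives positivity and strict monotonicity. If $c\ge1$, the minimum in (2) tends to $H(1/c)$ as $k\to\infty$. If $c<1$, then $G$ is decreasing on $[0,1]$, and we use $0\le H\le\log2$. This proves (3).

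By (1), $R_j'(\alpha)=2\eta_j(c)/c$ with $c=C_W\ex^{-2\alpha/j}$. As $\eta_j$ decreases in $c$, (4) follows.
\end{proof}

The next lemma shows that expanding $j$-dimensional volume by the factor $\ex^{\alpha L}$ costs at least $nLR_j(\alpha)$. Lebesgue norms are taken over $\X$.

\begin{lemma}\label{lem:upper}
Let $1\le j\le\min\{d,m\}$, and let $\alpha$ range over a compact subset of the domain of $R_j$. There are $\beta,C>0$ such that for all $u\in(0,1]$
\begin{equation}
\P\big(\|\wedge^jDf\|_{L^{\beta n}}\ge u\,\ex^{\alpha L}\big)\le(C/u)^{Cn}\,\ex^{-nLR_j(\alpha)}\,.
\end{equation}
The same bound holds for every $L^q$ norm with $1\le q\le\beta n$, and in particular for $\Vol_j(f)$.
\end{lemma}

\begin{proof}
Let $c=C_W\ex^{-2\alpha/j}$, $\eta=\eta_j(c)$ and $s=n\eta/c$. Then $\beta n\le2s\le Cn$ for suitable $\beta$ and $C$. Fix $x\in\X$. As $C_b>0$, almost surely no pre-activation vanishes at $x$, and all layers are differentiable there.

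Choose $j$ input coordinates, and let $J_l$ be the matrix of the corresponding partial derivatives of $h_l$ at $x$. Write $J_l=OT$, where $O$ has $j$ orthonormal columns, $T$ is a square matrix, and both are $\Fcal_l$-measurable. Let $a_i=\sqrt{n/C_W}\,(W_iO)^\top$, and let $\chi_i$ be the indicator that neuron $i$ of layer $l+1$ is active at $x$. Then
\begin{equation}
\det(J_{l+1}^\top J_{l+1})=\det(J_l^\top J_l)\;\ex^{2\alpha}\det\Big(\frac cn\sum_{i=1}^n\chi_ia_ia_i^\top\Big)\,.
\end{equation}
A positive semidefinite $j\times j$ matrix $M$ satisfies $\det M\le\ex^{\tr M-j}$. Therefore
\begin{equation}\label{eq:dettr}
\det\Big(\frac cn\sum_{i=1}^n\chi_ia_ia_i^\top\Big)^s\le\exp\Big(\eta\sum_{i=1}^n\chi_i|a_i|^2-js\Big)\,.
\end{equation}
Given $\Fcal_l$, the neurons are independent and $a_i$ is standard Gaussian. Changing the sign of $(W_i,b_i)$ preserves $|a_i|$ and replaces $\chi_i$ by $1-\chi_i$. So $\chi_i$ is a fair coin, independent of $|a_i|$. By Lemma~\ref{lem:Lambda}(1), the right-hand side of Equation~\eqref{eq:dettr} has conditional expectation $\ex^{-nR_j(\alpha)}$.

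The output layer multiplies the determinant by at most $|WO|^{2j}$, in the Frobenius norm. Here $n|WO|^2/C_W$ is chi-squared with $jm$ degrees of freedom, so $\E[|WO|^{2js}]\le\ex^{Cn}$. By the Cauchy--Binet formula, $|\wedge^jDf(x)|^2$ is the sum of the final determinants over the $\binom dj$ choices of input coordinates. We conclude that
\begin{equation}
\E\big[|\wedge^jDf(x)|^{2s}\big]\le\ex^{Cn}\,\ex^{2s\alpha L}\,\ex^{-nLR_j(\alpha)}\,.
\end{equation}
Integrate over $x$ and apply Markov's inequality. Since $\X$ has volume one, the $L^q$ norms increase with $q$.
\end{proof}

For Theorem~\ref{thm:random} we also need to know that a network which already pays for rank $k$ must pay more to have a large gradient.

\begin{lemma}\label{lem:joint}
For all $u,\gamma>0$ there are $\gamma',C>0$ such that
\begin{equation}
\P\big(\Vol_k(f)\ge u,\ \|Df\|_{L^{2d}}\ge\ex^{\gamma L}\big)\le\ex^{-nL(\Lambda_k+\gamma')+Cn}\,.
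\end{equation}
\end{lemma}

\begin{proof}
We repeat the previous proof with $j=k$ and $\alpha=0$. At the same time we follow one partial derivative at a second point $x'$. It gives variables $\chi_i'\in\{0,1\}$ and $a_i'\in\R$, and we raise its squared norm to the power $s'=n\eta'/C_W$, with $\eta'>0$ small. Put $Y_i=\chi_i|a_i|^2$ and $Y_i'=\chi_i'(a_i')^2$. By Equation~\eqref{eq:dettr}, one layer contributes at most the factor
\begin{equation}\label{eq:jointfactor}
\exp\Big(\sum_{i=1}^n(\eta Y_i+\eta'Y_i')-ks-s'\Big)\,.
\end{equation}
Condition on $\Fcal_l$ and write $v=v_k(C_W)$. The weight $\ex^{\eta|a_i|^2}$ has mean $v^{k/2}$, and it tilts the standardized row $W_i$ to a centered Gaussian with covariance at most $vI$. By the sign symmetry and Equation~\eqref{eq:peta},
\[
\E\big[\ex^{\eta Y_i}Y_i'\big]\le\E\big[\ex^{\eta|a_i|^2}\chi_i'(a_i')^2\big]=\tfrac12\E\big[\ex^{\eta|a_i|^2}(a_i')^2\big]\le\tfrac12v^{k/2+1}=\ex^{\kappa_k(\eta)}/C_W\,.
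\]
Both $Y_i$ and $Y_i'$ are bounded by one chi-squared variable with at most $k+1$ degrees of freedom, and $\eta<1/2$. The inequality $\ex^y\le1+y+y^2\ex^y$ for $y\ge0$ thus gives
\[
\log\E\big[\ex^{\eta Y_i+\eta'Y_i'}\big]\le\kappa_k(\eta)+\eta'/C_W+C(\eta')^2
\]
for small $\eta'$. So the factor \eqref{eq:jointfactor} has conditional mean at most $\exp(-n\Lambda_k+Cn(\eta')^2)$. The output layer is handled as before, using the Cauchy--Schwarz inequality. Hence
\[
\E\big[|\wedge^kDf(x)|^{2s}\,|Df(x')|^{2s'}\big]\le\exp\big(-nL\Lambda_k+CnL(\eta')^2+Cn\big)\,.
\]
Integrate over $x$ and $x'$. For large $n$ we have $2s\ge1$ and $2s'\ge2d$, so the probability in question is at most $u^{-2s}\ex^{-2s'\gamma L}$ times this bound. It remains to fix $\eta'$ with $C(\eta')^2<2\gamma\eta'/C_W$.
\end{proof}

\subsection{Inductive lower bound}\label{sec:lower}
In this section $C_W>0$ is arbitrary. A \textit{network of size $K$} is a composition of at most $K$ affine maps with ReLUs between them, in which all dimensions and the absolute values of all coefficients are at most $K$. Fix $K\ge1$ and $\bar p<\min\{1,1/C_W\}$. The constants below are uniform over
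\begin{equation}\label{eq:range}
k\le K\,,\qquad p\in[1/K,\bar p]\,,\qquad\lambda\in[1,K]\,.
\end{equation}

\begin{proposition}\label{prop:lower}
Let $\phi\colon\X\to[0,\infty)^k$ satisfy $\|\phi\|\le1/2$, and let $\psi\colon\R^k\to\R^m$. Suppose that $\lambda^{-L}\phi$ and $\psi$ are networks of size $K$. Then, for $n,L\ge C$ and $\delta\in(0,1/2)$,
\begin{equation}
\P\big(\|f-\psi\circ\phi\|\le\delta\big)\ge\delta^C\exp\Big(-nL\,\Ecal_k\Big(p,\frac{\lambda^2}{C_Wp}\Big)-C\big(n+L\sqrt n\big)\Big)\,,
\end{equation}
where $C$ depends only on $K,\bar p,C_W,C_b$.
\end{proposition}

The first lemma will produce the encoder $\phi$ and the decoder $\psi$.

\begin{lemma}\label{lem:plant}
Suppose that $h_l=V\xi+w$, where the map $\xi\colon\X\to\R^j$, the matrix $V$ and the vector $w$ are $\Fcal_l$-measurable and satisfy
\[
\|\xi\|\le K'\,,\qquad|w|\le K'\,,\qquad I/K'\le V^\top V\le K'I\,.
\]
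Let $T\colon\R^j\to\R^{j'}$ be affine, with $j,j'$ and all coefficients bounded by $K'$, and let $\delta\in(0,1)$. Given $\Fcal_l$, the following event has probability at least $\delta^C\ex^{-Cn}$, with $C=C(K',C_W,C_b)$. The first $j'$ coordinates of $Wh_l+b$ equal $T'\circ\xi$, for an affine $T'$ whose coefficients are within $\delta$ of those of $T$, and all other coordinates are negative on $\X$.
\end{lemma}

\begin{proof}
Coordinate $i$ is the affine function of $\xi$ with coefficients $(W_iV,\,W_iw+b_i)$. These vectors are independent. Multiplied by $\sqrt n$, they are centered Gaussians in $\R^{j+1}$ with covariance form $(y,y_0)\mapsto C_W|Vy+y_0w|^2+C_by_0^2$. This form is bounded above and below by constant multiples of $|y|^2+y_0^2$. So each of the first $j'$ coefficient vectors lies in the prescribed box with probability at least $\delta^{j+1}\ex^{-Cn}$. Any other coordinate is negative on $\{|\xi|\le K'\}$ as soon as its coefficient vector lies in a fixed open cone, which has probability at least $1/C$.
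\end{proof}

On this event $h_{l+1}=(\sigma(T'\circ\xi),0)$, which is again of the assumed form. By iteration, any network of bounded size can be planted, with each coefficient correct up to $\delta$, with probability at least $\delta^C\ex^{-Cn}$. Its output is then correct up to $C\delta$.

We come to the middle layers. Fix $p'\in(\bar p,1/C_W)$, and define $B>0$ by $B^2=p'(C_WB^2+C_b)$.

\begin{definition}
Layer $l$ \textnormal{carries $\xi\colon\X\to\R^k$ at scale $\theta$} if $h_l(x)=V(\xi(x)+t)+w$ for all $x\in\X$, where $V\in\R^{n\times k}$, $t\in\R^k$ and $w\in\R^n$ satisfy
\begin{equation}\label{eq:carry}
|\theta^{-2}V^\top V-I|\le\theta\,,\qquad|t|\le1\,,\qquad V^\top w=0\,,\qquad|w|\le B\,.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:step}
There are $K_0,C$ with the following property. Let $K_0/\sqrt n\le\theta\le1/K_0$ and $\theta/4\le\theta'\le4\theta$. Suppose that layer $l$ carries $\xi$ at scale $\theta$, where $\|\xi\|\le1$ and $\xi,V,t,w$ are $\Fcal_l$-measurable. Then, given $\Fcal_l$, layer $l+1$ carries $\lambda\xi$ at scale $\theta'$ with probability at least
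\begin{equation}
\exp\big(-n\,\Ecal_k(p,v)-Cn\theta\big)\,,\qquad\text{where }v=\frac{(\lambda\theta')^2}{C_Wp\,\theta^2}\,.
\end{equation}
\end{lemma}

\begin{proof}
All implicit constants below are independent of $K_0\ge2$. Put $\tau^2=C_W|w|^2+C_b$ and $\Sigma=\theta^{-2}V^\top V$. Both $\tau$ and $v$ are bounded above and away from zero. The pre-activation of neuron $i$ is
\begin{equation}\label{eq:pre}
n^{-1/2}\Big(\sqrt{C_W}\,\theta\,\langle a_i,\xi(x)+t\rangle+\tau g_i\Big)\,,\qquad a_i\sim\Ncal(0,\Sigma)\,,\quad g_i\sim\Ncal(0,1)\,.
\end{equation}
Since $V^\top w=0$, all these variables are independent.

\textbf{(1) A change of measure.} Set
\[
\mu=\frac{2\sqrt{C_W}\,\theta}\tau\,,\qquad y=-\sqrt{\frac{\pi C_W}2}\;\frac{v\theta}\tau\,t\,.
\]
Both are $O(\theta)$. For $S\subset\{1,\dots,n\}$ with $|S|=\lfloor pn\rfloor$, let $\Q_S$ be the law under which the pairs $(a_i,g_i)$ are independent and
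\[
\begin{aligned}
a_i&\sim\Ncal(y,vI)\,,&\quad g_i&=\mu|a_i|+|\zeta_i|&&\text{for }i\in S\,,\\
a_i&\sim\Ncal(0,\Sigma)\,,&\quad g_i&=-\mu|a_i|-|\zeta_i|&&\text{for }i\notin S\,.
\end{aligned}
\]
Here the $\zeta_i$ are standard Gaussians, independent of the $a_i$. The mean $y$ serves to cancel the offset $t$, which would otherwise build up over the layers.

As $|\xi+t|\le2$, under $\Q_S$ the expression \eqref{eq:pre} has the sign of $g_i$ on all of $\X$. Therefore
\begin{equation}\label{eq:next}
h_{l+1}=\tilde V(\lambda\xi+\lambda t)+z\,,
\end{equation}
where $\tilde V_i=\sqrt{C_W/n}\,\theta a_i^\top/\lambda$ and $z_i=\tau g_i/\sqrt n$ for $i\in S$, and both vanish for $i\notin S$.

Let $\Delta=\theta^2+n^{-1/2}$, and note that $\Delta\le2\theta/K_0$. For $i\in S$, the $\Q_S$-mean of $|a_i|a_i$ is $O(|y|)$, because it is smooth in $y$ and vanishes at $y=0$. By Chebyshev's inequality there is an event $E_S$, contained in $\{\pm g_i>\mu|a_i|\text{ for all }i\}$ with the signs prescribed by $S$, such that $\Q_S(E_S)\ge1/2$ and on $E_S$
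\begin{equation}\label{eq:lln}
\begin{aligned}
\frac1n\sum_{i\in S}a_ia_i^\top&=pvI+O(\Delta)\,,&\qquad\frac1n\sum_{i\in S}g_ia_i&=p\sqrt{2/\pi}\,y+O(\Delta)\,,\\
\frac1n\sum_{i\in S}g_i^2&=p+O(\theta)\,,&\frac1n\sum_{i=1}^n\big(|a_i|^2+g_i^2\big)&=O(1)\,.
\end{aligned}
\end{equation}

\textbf{(2) On $E_S$ the next layer carries $\lambda\xi$.} By Equation~\eqref{eq:lln} and the choice of $v$ and $y$,
\[
\tilde V^\top\tilde V=(\theta')^2\big(I+O(\Delta)\big)\,,\qquad\tilde V^\top z=-\lambda(\theta')^2t+O(\theta\Delta)\,,\qquad|z|^2=\tau^2\big(p+O(\theta)\big)\,.
\]
Let $\tilde w$ be the component of $z$ orthogonal to the range of $\tilde V$. For large $K_0$, Equation~\eqref{eq:next} becomes $h_{l+1}=\tilde V(\lambda\xi+\tilde t)+\tilde w$ with
\[
\tilde t=\lambda t+(\tilde V^\top\tilde V)^{-1}\tilde V^\top z=O(\Delta/\theta)=O(1/K_0)\,.
\]
We fix $K_0$ so large that $|\tilde t|\le1$, that $|(\theta')^{-2}\tilde V^\top\tilde V-I|\le\theta'$, and that $|\tilde w|^2\le|z|^2\le p'\tau^2\le B^2$. These are the conditions \eqref{eq:carry} at scale $\theta'$.

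\textbf{(3) The cost.} We bound from below the logarithm of the ratio between the original density and that of $\Q_S$. The variable $g_i$ contributes
\[
-\log2-\tfrac12g_i^2+\tfrac12\big(|g_i|-\mu|a_i|\big)^2\ge-\log2-\mu|a_i||g_i|\,.
\]
Since $\Sigma=I+O(\theta)$ and $y=O(\theta)$, the variable $a_i$ with $i\in S$ contributes
\[
\tfrac k2\log v-\tfrac12(1-1/v)|a_i|^2+O(\theta)\big(1+|a_i|^2\big)\,.
\]
Summing over $i$ with the help of Equation~\eqref{eq:lln}, we find
\[
\P(E_S\mid\Fcal_l)\ge2^{-n-1}\exp\Big(-\frac{nkp}2(v-1-\log v)-Cn\theta\Big)\,.
\]
The events $E_S$ are disjoint, and there are $\binom n{\lfloor pn\rfloor}\ge2^n\ex^{-nH(p)-C\log n}$ of them. As $n\theta\ge\sqrt n$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let the networks $\lambda^{-L}\phi$ and $\psi$ consist of $D_1$ and $D_2$ affine maps, and put $L'=L+1-D_1-D_2$. We let the scale decrease and then return to its initial value:
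\begin{equation}
\theta_l=\max\Big\{\frac1{K_0(1+\min\{l,L'-l\})^2}\,,\ \frac{K_0}{\sqrt n}\Big\}\,,\qquad0\le l\le L'\,.
\end{equation}
For $n\ge K_0^4$ we have $\theta_0=\theta_{L'}=1/K_0$, and consecutive scales satisfy the assumptions of Lemma~\ref{lem:step}. With $r_l=2\log(\theta_{l+1}/\theta_l)$,
\begin{equation}\label{eq:sums}
\sum_lr_l=0\,,\qquad\sum_lr_l^2\le C\,,\qquad n\sum_l\theta_l\le C\big(n+L\sqrt n\big)\,.
\end{equation}

The map $\theta_0\lambda^{-L'}\phi$ is a network of bounded size, and a further ReLU does not change it. We plant it in the first $D_1$ layers by Lemma~\ref{lem:plant}, with precision $\delta\lambda^{-L}/C$. This has probability at least $\delta^C\ex^{-C(n+L)}$, and it yields
\[
h_{D_1}=\big(\theta_0\lambda^{-L'}\tilde\phi,\,0\big)\,,\qquad\|\tilde\phi\|\le1\,,\qquad\|\psi\circ\tilde\phi-\psi\circ\phi\|\le\delta/2\,,
\]
for an $\Fcal_{D_1}$-measurable map $\tilde\phi$. So layer $D_1$ carries $\lambda^{-L'}\tilde\phi$ at scale $\theta_0$, with $t=0$ and $w=0$.

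Next we apply Lemma~\ref{lem:step} $L'$ times. With $v=\lambda^2/(C_Wp)$, layer $D_1+L'$ carries $\tilde\phi$ at scale $1/K_0$ with conditional probability at least
\[
\exp\Big(-n\sum_{l<L'}\Ecal_k(p,v\ex^{r_l})-Cn\sum_{l<L'}\theta_l\Big)\,.
\]
Now $\Ecal_k(p,v\ex^r)=\Ecal_k(p,v)+\frac{kp}2(v-1)r+O(r^2)$ for bounded $r$. By Equation~\eqref{eq:sums}, the probability is at least $\exp(-nL\,\Ecal_k(p,v)-C(n+L\sqrt n))$.

At scale $1/K_0$, the assumptions of Lemma~\ref{lem:plant} hold with $\xi=\tilde\phi$ and with $Vt+w$ in place of $w$. We plant $\psi$ in the remaining $D_2$ affine maps, the last of which is the output layer. With conditional probability at least $\delta^C\ex^{-Cn}$, this gives $\|f-\psi\circ\tilde\phi\|\le\delta/2$. Multiplying the three probabilities completes the proof.
\end{proof}

\subsection{Evaluation of the rate function}\label{sec:rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
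Condition (b) and Lemma~\ref{lem:upper}, with $j=k$ and $\alpha=0$, give
\begin{equation}\label{eq:ub}
\P\big(\|f-F\|\le\e_0\big)\le\P\big(\Vol_k(f)\ge\e_0\big)\le\ex^{-nL\Lambda_k+Cn}\,.
\end{equation}

For the lower bound, write $F=\psi\circ\phi$ as in (a). After an affine change of coordinates in $\R^k$, the map $\phi$ takes values in $\{\xi\in(0,\infty)^k\colon|\xi|<1/2\}$. ReLU networks are dense in the continuous functions on any compact set \cite{LLPS}. We may therefore replace $\phi$ and $\psi$ by fixed networks, keeping this constraint and changing $\psi\circ\phi$ by at most $\e/2$. We apply Proposition~\ref{prop:lower} with $\lambda=1$, $\delta=\e/2$ and $p=p_k(C_W)$. This is allowed, since $C_Wp=1/v_k(C_W)<1$. By Lemma~\ref{lem:Lambda}(2),
\begin{equation}\label{eq:lb}
\P\big(\|f-F\|\le\e\big)\ge\ex^{-nL\Lambda_k-C(n+L\sqrt n)}\,.
\end{equation}

If $C_W=2$, every continuous $F$ satisfies (a) with $k=m$, and Proposition~\ref{prop:lower} applies for each fixed $p<1/2$. The claim follows because $\Ecal_m(p,1/(2p))\to0$ as $p\uparrow1/2$.
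\end{proof}

The rescaling of the output is not essential. For $Z^{(L+1)}$ in place of $f$, use $u=\e_0n^{-k/2}$ in Lemma~\ref{lem:upper}, and divide $\psi$ and $\delta$ by $\sqrt n$ in Proposition~\ref{prop:lower}. Then Equation~\eqref{eq:main} holds with the error term $C(n\log n+L\sqrt n)$.

Below we use Morrey's inequality with exponent $2d$, see \cite{EG}. By scaling and Jensen's inequality, it shows that every cube $Q\subset\X$ of side $1/N$ satisfies
\begin{equation}\label{eq:morrey}
\osc_Qf\le CN^{-1+d/q}\,\|Df\|_{L^q}\qquad\text{for all }q\ge2d\,,
\end{equation}
with $C=C(d,m)$.

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By \cite[Theorem 4.1.18]{DZ}, the rate function of an LDP at a point equals $-\lim_{\delta\to0}\limsup_n\frac1n\log$ of the probability of the $\delta$-ball around that point. For fixed $L$, the factor $\delta^C$ and the term $L\sqrt n$ of Proposition~\ref{prop:lower} disappear in this limit. In (2) no approximation of $\phi$ and $\psi$ is needed, so Proposition~\ref{prop:lower} and Equation~\eqref{eq:ub} give the claim.

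For (1), choose an affine $\phi\colon\X\to[0,1/2]$ which separates the $x_i$, and a piecewise linear $\psi$ with $\psi(\phi(x_i))=z_i$. Proposition~\ref{prop:lower} gives $I_{Z,L,\underline x}(z)\le L\Lambda_1+C$. Conversely, if $(f(x_i))_i$ is close to $z$, then $\osc_\X f$ is bounded below. By Equation~\eqref{eq:morrey} with $N=1$, so is $\|Df\|_{L^{2d}}$. Lemma~\ref{lem:upper} then gives $I_{Z,L,\underline x}(z)\ge L\Lambda_1-C$.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:rank}]
Condition (a) always holds with $k=\min\{d,m\}$. If $F$ is not constant, then (b) holds with $k=1$, by the Poincar\'e inequality $\|g-\int g\|_{L^1}\le C\Vol_1(g)$. This gives the first claim.

Suppose that $DF(x_0)$ has an invertible $k\times k$ submatrix $M$. Write $x=x_0+(y,y')$, where $y\in\R^k$ corresponds to the columns of $M$, and let $\pi$ be the projection onto the coordinates corresponding to its rows. Put $G_g(y,y')=M^{-1}\pi(g(x)-F(x_0))$. Choose $r>0$ small, and then $r'>0$ small. For all $g$ sufficiently close to $F$, we have $|G_g(y,y')-y|\le r/2$ whenever $|y|\le r$ and $|y'|\le r'$. By Brouwer's fixed point theorem, the image of $G_g(\,\cdot\,,y')$ contains the ball of radius $r/2$. The area formula \cite{EG} and integration over $y'$ bound $\Vol_k(g)$ from below. This is the second claim.

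Condition (b) is open. It is dense for $k=\min\{d,m\}$, since a small perturbation makes $F$ affine of full rank near one point.
\end{proof}

\section{The phase transition in the sample size}\label{sec:samples}
We first bound the cost of interpolating with rank one. The encoder records in which cell of a fixed coarse partition the input lies. To separate the cells with bounded weights, it must do so at a very small amplitude, which the middle layers then restore.

\begin{lemma}\label{lem:rankone}
Suppose that each coordinate takes at most $N$ values on $A\subset\X$, and that $\alpha:=L^{-1}\log N\le\alpha_k$. Then, for $n,L\ge C$ and with $C$ independent of $A$ and $N$,
\begin{equation}
\P\big(\|f-F\|_A\le\e\big)\ge\ex^{-nLR_1(\alpha)-C(n+L\sqrt n)}\,.
\end{equation}
\end{lemma}

\begin{proof}
Fix an integer $M$ such that $|F(x)-F(x')|\le\e/2$ whenever $|x-x'|_\infty\le2/M$, and put $\rho=1/(M(N+1))$. For $i\le d$ and $0\le r<M$, the interval $[\frac rM,\frac{r+1}M]$ contains an interval $(c_{i,r},c_{i,r}+\rho)$ which is avoided by the $i$-th coordinates of $A$. Define
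\[
\nu_i(x)=\frac1\rho\sum_{r=0}^{M-1}\big(\sigma(x_i-c_{i,r})-\sigma(x_i-c_{i,r}-\rho)\big)\in[0,M]\,,\qquad\phi=\frac12\sum_{i=1}^d\frac{\nu_i}{(M+1)^i}\,.
\]
Then $0\le\phi\le1/2$. On $A$ the $\nu_i$ are integers, so $\phi(A)$ lies in the lattice $\frac12(M+1)^{-d}\mathbb Z$. If $x,x'\in A$ and $\phi(x)=\phi(x')$, then all the $\nu_i$ agree, and hence $|x-x'|_\infty\le2/M$.

To each lattice point of $\phi(A)$ assign the value of $F$ at one of its preimages in $A$. Assign zero to the other lattice points of $[0,1/2]$, and let $\psi$ interpolate linearly. Then $\|\psi\circ\phi-F\|_A\le\e/2$. Moreover, $\phi/N$ and $\psi$ are networks whose size is bounded independently of $A$ and $N$.

We apply Proposition~\ref{prop:lower} in dimension one, with $\lambda=\ex^\alpha$ and $p=p_1(C_W\ex^{-2\alpha})$. By Lemma~\ref{lem:Lambda}(2), this gives the rate $R_1(\alpha)$. It remains to check that $p<1/C_W$. This is clear if $C_W\le1$. If $C_W>1$, then Lemma~\ref{lem:Lambda}(2) gives
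\[
H(p)<R_1(\alpha)\le\Lambda_k\le\Ecal_k(1/C_W,1)=H(1/C_W)\,,
\]
and $H$ is increasing on $[1/2,1]$. By compactness of $[0,\alpha_k]$, the constants in Equation~\eqref{eq:range} can be chosen independently of $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Put $\alpha=L^{-1}\log N$ and $\alpha'=\min\{\alpha,\alpha_k+1\}$. Divide $\X$ into closed cubes of side $1/N$. Each of them meets $A_N$, and for $N\ge C$ the map $F$ oscillates by at most $\e/2$ on each. If $\|f-F\|_{A_N}\le\e$ and $\|f-F\|>2\e$, then $f$ oscillates by at least $\e/2$ on one of the cubes. Equation~\eqref{eq:morrey} with $q=\beta n$ then gives
\[
\|Df\|_{L^{\beta n}}\ge C^{-1}N^{1-d/(\beta n)}\ge C^{-1}\ex^{-CL/n}\,\ex^{\alpha'L}\,.
\]
By Lemma~\ref{lem:upper},
\begin{equation}\label{eq:rough}
\P\big(\|f-F\|_{A_N}\le\e,\ \|f-F\|>2\e\big)\le\ex^{-nLR_1(\alpha')+C(n+L)}\,.
\end{equation}
Adding Equations~\eqref{eq:ub} and~\eqref{eq:rough} gives the upper bound in (1). The lower bound is Lemma~\ref{lem:rankone} if $\alpha\le\alpha_k$, and Equation~\eqref{eq:lb} otherwise.

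For (2), divide Equation~\eqref{eq:rough} by the lower bound \eqref{eq:lb}. By Lemma~\ref{lem:Lambda}(4),
\[
\P_{A_N}\big(\|f-F\|>2\e\big)\le\exp\big(-R_1'(0)\,nL(\alpha'-\alpha_k)+C(n+L\sqrt n)\big)\,.
\]
For (3), divide Equation~\eqref{eq:ub} by the lower bound of Lemma~\ref{lem:rankone} to get
\[
\P_A\big(\|f-F\|\le\e_0\big)\le\exp\big(-R_1'(0)\,nL(\alpha_k-\alpha)+C(n+L\sqrt n)\big)\,.
\]
Under the respective hypotheses both bounds are at most $\ex^{-n}$, provided the constant in the theorem is large enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:post}]
If $k=\min\{d,m\}$, then $\Vol_{k+1}(f)=0$. Otherwise choose $\gamma$ so small that $R_{k+1}(-\gamma)>\Lambda_k+2\gamma$, and divide the bound of Lemma~\ref{lem:upper} by the one in Equation~\eqref{eq:lb}. For the second claim we may assume $k\ge2$. Decrease $\gamma$ so that $\gamma\le\alpha_2$ and $R_2(-\gamma)>R_1(\gamma)+2\gamma$, and use Lemma~\ref{lem:rankone} in place of Equation~\eqref{eq:lb}.
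\end{proof}

For random inputs we use a deterministic fact. A map which approximates $F$ outside a small set either has $k$-dimensional volume bounded below, or has large minors of lower order on that set.

\begin{lemma}\label{lem:minors}
Let $g\colon\X\to\R^m$ be Lipschitz, and let $\Bcal=\{x\colon|g(x)-F(x)|>\e\}$. Then, with $C$ independent of $g$,
\begin{equation}
\Vol_k(g)+\sum_{j=0}^{k-1}\int_\Bcal|\wedge^jDg|\,\mathrm dx\ge1/C\,.
\end{equation}
\end{lemma}

\begin{proof}
Fix a smooth $\tilde F$ with $\|\tilde F-F\|\le\e$. Fix a smooth Lipschitz map $\Pi\colon\R^m\to\R^m$ with $|\Pi|\le3\e$ which is the identity on the closed ball of radius $2\e$. The map $\tilde g=\tilde F+\Pi(g-\tilde F)$ is within $4\e\le\e_0$ of $F$, so $\Vol_k(\tilde g)\ge\e_0$. Almost everywhere,
\[
D\tilde g=(I-D\Pi)\,D\tilde F+D\Pi\,Dg\,,
\]
with $D\Pi$ evaluated at $g-\tilde F$. Outside $\Bcal$ this equals $Dg$. On $\Bcal$, the first summand and $D\Pi$ are bounded. Expanding the minors of the sum gives $|\wedge^kD\tilde g|\le C\sum_{j=0}^k|\wedge^jDg|$ there, and it remains to integrate.
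\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Part (1) is a special case of Theorem~\ref{thm:grid}(3).

The network has at most $Cn^2L$ parameters, and the inequality $|f(x)-y|^2>\e^2$ can be tested with $Cn^2L$ arithmetic operations and comparisons. By \cite{GJ}, the VC dimension of a class defined in this way is at most a constant times the product of these two numbers. Substituting $y=F(x)$, we see that the sets $\Bcal=\{|f-F|>\e\}$ form a class of VC dimension at most $D=Cn^4L^2=\ex^{o(L)}$. By \cite{BEHW}, with probability tending to one, every set in this class which is missed by $A$ has volume at most $CD\log(P)/P$. So we may assume that, for all values of the parameters,
\begin{equation}\label{eq:net}
\|f-F\|_A\le\e\quad\Longrightarrow\quad|\Bcal|\le\ex^{-\alpha L+o(L)}\,.
\end{equation}
We may also assume that $A$ meets every cube of the partition of $\X$ with side $1/N$, where $N=\lfloor P^{1/(2d)}\rfloor$. Indeed, this fails with probability at most $\sqrt P\,\ex^{-\sqrt P}$.

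Fix $\alpha'\in(0,\alpha)$, and suppose that $\|f-F\|_A\le\e$. By H\"older's inequality, $\int_\Bcal|\wedge^jDf|\le|\Bcal|^{1-1/(\beta n)}\|\wedge^jDf\|_{L^{\beta n}}$. Lemma~\ref{lem:minors} and Equation~\eqref{eq:net} therefore show that, for a constant $u>0$ and large $n,L$,
\begin{equation}\label{eq:dich}
\Vol_k(f)\ge u\qquad\text{or}\qquad\|\wedge^jDf\|_{L^{\beta n}}\ge\ex^{\alpha'L}\ \text{ for some }1\le j<k\,.
\end{equation}
By Lemma~\ref{lem:upper}, the two alternatives have probability at most $\ex^{-nL\Lambda_k+Cn}$ and $\exp(-nL\min_{j<k}R_j(\alpha')+Cn)$, respectively. For $k=2$, letting $\alpha'\uparrow\alpha$ gives the upper bound in (3). The lower bound follows from Equation~\eqref{eq:lb} and from Lemma~\ref{lem:rankone} with $P$ in place of $N$.

For (2), take $\alpha'\in(\bar\alpha_k,\alpha)$, so that $\min_{j<k}R_j(\alpha')>\Lambda_k$. Suppose in addition that $\|f-F\|>2\e$. Then $f$ oscillates by at least $\e/2$ on a cube of side $1/N$. Equation~\eqref{eq:morrey} with $q=2d$ gives $\|Df\|_{L^{2d}}\ge\sqrt N/C\ge\ex^{\gamma L}$, where $\gamma=\alpha/(5d)$. We apply Lemma~\ref{lem:joint} to the first alternative in Equation~\eqref{eq:dich} and the bound above to the second. For some $\gamma'>0$ this yields
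\[
\P\big(\|f-F\|_A\le\e,\ \|f-F\|>2\e\big)\le\ex^{-nL(\Lambda_k+\gamma')+Cn}\,.
\]
Dividing by the lower bound \eqref{eq:lb} proves (2).
\end{proof}

\end{document}
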